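\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumptions}
\def\a{\alpha}\def\e{\varepsilon}\def\R{\mathbb{R}}
\def\A{\mathcal{A}}\def\Z{\mathcal{Z}}\def\B{\mathcal{B}}\def\U{\mathcal{U}}
\def\us{\underline{s}}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title[Order Preserving Co-states]{Order Preserving Co-states in Optimal Investment with Vintage Capital}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper deals with the linear-convex boundary control problem of optimal investment with vintage capital, without state constraints. We ask when the co-state is an order preserving function of the initial state, so that more capital of one age never raises the shadow price of another. The property is required for all concave revenues with Lipschitz derivative and all strongly convex costs separable in age. We find every productivity profile which has it, among those that are nonnegative, bounded, square integrable and continuous up to the scrapping age. If all ages are traded, the profile must be exponential up to the scrapping age, and time-independent data suffice to exclude the others. If only new goods are traded and the data may depend on time, there are exactly two further classes. One consists of the P\'olya frequency functions. The other consists of the completely monotone functions and of some exceptional exponential polynomials.
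\end{abstract}
\maketitle

\begin{small}
{\bf Subj-class:} Optimization and Control\\
\indent{\bf MSC-class:} 49K20, 49K40, 15B48, 91B38.
\end{small}

\section{Introduction}
The paper deals with the order properties of the co-state in an infinite horizon boundary control problem. The state equation is
\begin{equation}\label{state}
\begin{cases}
\partial_\tau y+\partial_s y+\mu y=u_1(\tau,s),&\tau>0,\ 0<s<\bar s,\\
y(\tau,0)=u_0(\tau),\qquad y(0,s)=x(s),
\end{cases}
\end{equation}
where $y(\tau,s)$ is the capital of age $s$ held at time $\tau$, and $u_0$, $u_1$ are the investments in new and in used goods. The output is $Q(\tau)=\int_0^{\bar s}\a(s)y(\tau,s)ds$, and $\a$ is called the productivity profile. Given a concave revenue $R$ and convex costs $c_0,c_1$, the firm minimizes
\begin{equation}\label{J}
J(x,u)=\int_0^{\infty}e^{-\lambda\tau}\Big[-R(\tau,Q)+c_0(\tau,u_0)+\int_0^{\bar s}c_1(\tau,s,u_1)ds\Big]d\tau .
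\end{equation}

For time-independent data, Faggian \cite{Fa} proved a Maximum Principle with co-state
\begin{equation}\label{costate}
\pi(\tau,s;x)=-\int_0^\infty e^{-(\lambda+\mu)t}\a(s+t)\,\partial_QR\big(\tau+t,Q(\tau+t)\big)dt,
\end{equation}
and identified $\pi(0,\cdot\,;x)$ with the gradient of the value function. Thus $-\pi$ is the shadow price of capital, and investment is a nondecreasing function of it.

Both $x$ and $\pi(0,\cdot\,;x)$ are functions of age, so one may ask whether the map between them preserves the pointwise order. \emph{Does a firm with more capital of every age always value capital less, and invest less?} All vintages are perfect substitutes in production, which suggests that it does. In fact the answer depends on $\a$, through the following three classes.
\begin{itemize}
\item[(E)] $\a(s)=Ce^{\kappa s}$ on $[0,\bar s)$, for some $C>0$ and $\kappa\in\R$. This covers geometric decay and the ``one-hoss shay''.
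\item[(P)] $\a$, extended by zero, is a P\'olya frequency function. That is, $\det(\a(z_j-a_i))\ge0$ for all $n$ and all real $a_1<\dots<a_n$, $z_1<\dots<z_n$.
\item[(H)] $\bar s=\infty$, and $\det(\a(a_i+z_j))>0$ for all $n<d$ and all positive $a_1<\dots<a_n$, $z_1<\dots<z_n$. Here $d\le\infty$ is the \emph{rank} of $\a$, the dimension of the space spanned on $[0,\infty)$ by the functions $\a(b+\cdot)$, $b\ge0$.
\end{itemize}
The class (H) contains the completely monotone profiles. Its other members have finite rank, and their minors of the top order $d$ are negative.

Under Assumptions \ref{ass} below, the results are the following.
\begin{itemize}
\item With boundary and distributed control, the co-state is order preserving for all data if and only if (E) holds. The same is true when only time-independent data are allowed (Theorem \ref{full}). In particular the property fails for every profile with finite lifetime and $\a(\bar s-)=0$, the boundary condition required in \cite{Fa}.
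\item With boundary control alone, the co-state is order preserving for all data, possibly depending on time, if and only if one of (E), (P), (H) holds. These are also exactly the profiles for which current investment is always nonincreasing in the capital stock (Theorem \ref{bdry}).
\end{itemize}
Section \ref{example} shows on straight-line depreciation how the property can fail.

\subsection{Bibliographical notes}
The model is due to Barucci and Gozzi \cite{BG}. For Dynamic Programming the reader is referred to Faggian and Gozzi \cite{FG}, for the Maximum Principle and equilibrium distributions to \cite{Fa} and to Faggian, Gozzi and Kort \cite{FGK}, and for a recent survey to \cite{FFFG}. Non-monotone behaviour in time is well known: see Benhabib and Rustichini \cite{BR} on non-geometric depreciation, and Feichtinger, Hartl, Kort and Veliov \cite{FHKV} on anticipation effects. Non-monotone dependence of the equilibrium on age and on productivity is found in \cite{FGK}. We have not found the present question in this literature.

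Regarding substitutes in convex programming, the closest results are those of Gale and Politof \cite{GP} and of Granot and Veinott \cite{GV} on network flows; see Provan \cite{Pr} for general linear constraints. The sufficiency of (E) is a continuous time form of their principle that parallel arcs are substitutes. The idea of reading substitutability from the signs in minimal linear relations, as we do in Section \ref{sign}, also comes from that theory. What is new here is the classification of the profiles which satisfy the resulting sign condition, and the construction of time-independent counterexamples.

Regarding total positivity, we refer to Schoenberg \cite{Sch} and Karlin \cite{Ka}. Grussler and Sepulchre \cite{GS} characterize the finite dimensional discrete time systems whose Toeplitz operator, or whose Hankel operator, is totally positive of a given order; see also Grussler and Damm \cite{GD}. There the two properties are studied separately. Here both arise as solutions of one condition, which does not prescribe the sign of any minor. Our proofs borrow three devices: subtraction-free determinantal identities, as in Fomin and Zelevinsky \cite{FZ}, the propagation of vanishing minors, as in de Boor and Pinkus \cite{BP}, and the quotient-difference scheme of Rutishauser \cite{Ru}.

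\section{Preliminaries}\label{prel}
We set $H=L^2(0,\bar s)$ and $U=L^2(\nu)\simeq\R\times H$, where $\nu=\delta_0+ds$ on $[0,\bar s)$. A control is written as one function, with $u(\tau,0)=u_0(\tau)$ and $u(\tau,s)=u_1(\tau,s)$ for $s>0$. The costs are merged into $c(\tau,s,\cdot)$ in the same way. The spaces $Y=L^2_\lambda(0,\infty)$ and $\U=L^2_\lambda(0,\infty;U)$ carry the weight $e^{-\lambda\tau}$, and $\U$ is the set of admissible controls. The following hypotheses hold throughout.

\begin{ass}\label{ass}
\begin{enumerate}
\item[1.] $\lambda>0$, $\mu>0$ and $0<\bar s\le\infty$.
\item[2.] $\a\in H$ is nonnegative, bounded and continuous on $[0,\bar s)$, and has a limit at $\bar s$ if $\bar s<\infty$. Moreover $\bar s=\sup\{s:\a(s)>0\}$. We put $\a=0$ outside $[0,\bar s)$, so that $\a$ is right continuous on $\R$.
\item[3.] $R(\tau,Q)=-\int_0^Q\rho(\tau,\theta)d\theta$, and $c(\tau,s,\cdot)$ is the convex conjugate of $p\mapsto\int_0^p\phi(\tau,s,\theta)d\theta$. The functions $\rho$, $\phi$ are Borel, and are nondecreasing and uniformly Lipschitz in the last variable. Moreover $\rho(\cdot,0)\in Y$ and $\phi(\cdot,\cdot,0)\in\U$.
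\end{enumerate}
\end{ass}

We call $(\rho,\phi)$ the \emph{data}. They are \emph{autonomous} if they do not depend on $\tau$. They are \emph{boundary data} if $\phi=0$ for $s>0$, which forces $u_1=0$. As in \cite{Fa}, costs may take the value $+\infty$, and no sign constraint is put on the state.

Let $o_s(t)=e^{-\mu t}\a(s+t)$. Integrating (\ref{state}) along characteristics gives $Q=Ox+Ku$, where
\begin{gather*}
(Ox)(t)=\int_0^{\bar s}o_s(t)x(s)ds,\\
(Ku)(t)=\int_0^t\!\!\int o_s(t-\sigma)u(\sigma,s)\,\nu(ds)d\sigma .
\end{gather*}
The operators $O:H\to Y$ and $K:\U\to Y$ are bounded. Their adjoints are the continuous functions
$$(K^*r)(\tau,s)=(o_s|r(\tau+\cdot))_Y,\qquad (O^*r)(s)=(K^*r)(0,s).$$

The next statement is the result of \cite{Fa} in our setting. We include the short proof because the hypotheses differ.

\begin{theo}\label{mp}
For each $x\in H$ there is a unique optimal control. A control $u\in\U$ is optimal if and only if
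\begin{equation}\label{ext}
u(\tau,s)=\phi(\tau,s,-\pi(\tau,s)),\qquad \pi=K^*r,\qquad r=\rho(\cdot,Ox+Ku).
\end{equation}
The value function $\Psi$ is differentiable, and $\Psi'(x)=\pi(0,\cdot\,;x)$.
\end{theo}

\begin{proof}
The revenue term of $J$ is a convex function of $Q\in Y$ with Lipschitz gradient $\rho(\cdot,Q)$. The cost term is proper, lower semicontinuous and strongly convex on $\U$, and $p$ is a subgradient of it at $u$ exactly when $u=\phi(\cdot,\cdot,p)$. This gives existence, uniqueness and (\ref{ext}). If $u$ is optimal at $x$, then
$$\Psi(x+\xi)\le J(x+\xi,u)\le\Psi(x)+(O^*r|\xi)_H+C|\xi|_H^2 .$$
Since $\Psi$ is convex, the last assertion follows.
\end{proof}

\begin{defi}
The co-state is {\rm order preserving} if $x\le x'$ a.e.\ implies $\pi(0,s;x)\le\pi(0,s;x')$ for all $s\in[0,\bar s)$.
\end{defi}

We now recall some classical facts. A function has $n$ \emph{sign changes} if it takes nonzero values of alternating signs at $n+1$ increasing points.

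\begin{theo}\label{JK}{\rm (Jones and Karlovitz \cite{JK}).}
Let $f_1,\dots,f_n$ be continuous and linearly independent on an interval. No linear combination of them has $n$ sign changes if and only if $\det(f_i(s_j))$, for $s_1<\dots<s_n$, does not take both signs.
\end{theo}

\begin{theo}\label{BW}{\rm (Bernstein, Widder; see \cite{Wi}).}
Let $f$ be bounded and continuous on $[0,\infty)$, and let the kernel $f(s+s')$ be positive semidefinite. Then $f$ is completely monotone, that is, it is the Laplace transform of a positive measure on $[0,\infty)$.
\end{theo}

A $d$-dimensional space of continuous functions on $[0,\infty)$ which is invariant under left shifts is the solution space of a linear differential equation of order $d$ with constant coefficients. If the characteristic roots are real, its nonzero elements have at most $d-1$ zeros. Otherwise it contains a plane whose nonzero elements change sign infinitely often.

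Finally, let $\Delta$ be a determinant, and let subscripts and superscripts denote deleted rows and columns. Jacobi's identity reads
\begin{equation}\label{jac}
\Delta\,\Delta_{ii'}^{jj'}=\Delta_i^j\Delta_{i'}^{j'}-\Delta_i^{j'}\Delta_{i'}^{j},\qquad i<i',\ j<j'.
\end{equation}

\section{The motivating example}\label{example}
Consider straight-line depreciation, $\a(s)=10-s$ on $[0,10)$. We ignore the factor $e^{-\mu t}$, which only rescales dates and goods. Suppose that output is sold only at the dates $2,4,5$, where the firm wants to keep it fixed, and that investment is easy to adjust only at the dates $1$ and $3$. The outputs at the three selling dates are as follows.
\begin{center}
\begin{tabular}{ll}
a new machine owned at time $0$: & $(8,6,5)$\\
a machine of age $7$ owned at time $0$: & $(1,0,0)$\\
a new machine bought at date $1$: & $(9,7,6)$\\
a new machine bought at date $3$: & $(0,9,8)$
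\end{tabular}
\end{center}
Neither of the first two vectors can be offset by changing later investment. Together they can, since
$$2\,(8,6,5)+11\,(1,0,0)=3\,(9,7,6)-(0,9,8).$$
One therefore expects that extra old machines raise the value of new ones.

The sign pattern of this relation is expressed by the determinant
$$D(s)=\det\begin{pmatrix}\a(s+2)&9&0\\ \a(s+4)&7&9\\ \a(s+5)&6&8\end{pmatrix},\qquad D(0)=-11,\quad D(7)=2 .$$
In the next section we show that a change of sign of such a determinant does produce a counterexample, and that with boundary data there is no other obstruction.

\section{The sign condition}\label{sign}
By \emph{weights} we mean bounded nonnegative Borel functions $w(\tau)$ and $v(\tau,s)$. Given weights, set $L=w^{1/2}Kv^{1/2}$ and
$$\B_{w,v}(s,\xi)=\big(w^{1/2}o_s\,\big|\,(I+LL^*)^{-1}w^{1/2}O\xi\big)_Y,\qquad \xi\in H.$$
If the weights converge boundedly almost everywhere, then $LL^*$ and $(I+LL^*)^{-1}$ converge strongly. Hence $\B_{w,v}(s,\xi)$ converges.

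\begin{lemma}\label{two}
$(i)$ For all $x,\xi\in H$ there are weights such that
$$\pi(0,s;x+\xi)-\pi(0,s;x)=\B_{w,v}(s,\xi),\qquad s\in[0,\bar s).$$
For boundary data, $v$ vanishes at positive ages.

$(ii)$ Let $\rho,\phi$ be $C^1$ in the last variable, and let the co-state be order preserving. Along any optimal pair put $w=\partial_Q\rho(\cdot,Q)$ and $v=\partial_p\phi(\cdot,\cdot,-\pi)$. Then $\B_{w,v}(s,\xi)\ge0$ for all $s$ and all $\xi\ge0$.
\end{lemma}

\begin{proof}
Denote by $\delta$ the difference between the two solutions of (\ref{ext}). Then $\delta r=w\,\delta Q$ and $\delta u=-v\,\delta\pi$, where $w,v$ are difference quotients of $\rho,\phi$. Where a denominator vanishes we take the derivative in the $C^1$ case, and $0$ otherwise. Thus $\delta Q=O\xi-KvK^*w\,\delta Q$, which gives
$$\delta r=w^{1/2}(I+LL^*)^{-1}w^{1/2}O\xi .$$
This proves $(i)$. For $(ii)$, replace $\xi$ by $\eta\xi$ with $\eta>0$. The norms of $\delta r,\delta\pi,\delta u,\delta Q$ are bounded by a multiple of $\eta$. So, along a sequence $\eta\to0$, the difference quotients converge a.e.\ to the derivatives.
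\end{proof}

Take dates $t_0,\dots,t_n\ge0$ and pairs $\omega_j=(\sigma_j,s_j)$, $1\le j\le n$, each made of a purchase date and an age. Let $\Gamma(t;\sigma,s)=\a(s+t-\sigma)\mathbf 1_{\{t\ge\sigma\}}$, and define
\begin{equation}\label{D}
D(s)=\det\big[\a(s+t_i),\ \Gamma(t_i;\omega_1),\ \dots,\ \Gamma(t_i;\omega_n)\big]_{i=0}^n .
\end{equation}
Write $D_\xi=\int_0^{\bar s}D(s)\xi(s)ds$. For finite positive measures $m(dt)$ and $m'(d\omega)$ set
$$\Sigma(s,\xi;m,m')=\sum_{n\ge0}\frac1{n!\,(n+1)!}\int D(s)D_\xi\ dm^{\otimes(n+1)}\,dm'^{\otimes n}.$$

\begin{lemma}\label{exp}
$(i)$ Let the weights have bounded supports, and let $m=e^{-(\lambda+2\mu)t}w\,dt$ and $m'=e^{(\lambda+2\mu)\sigma}v\,d\sigma\,\nu(ds)$. Then
$$\Sigma(s,\xi;m,m')=\det(I+LL^*)\,\B_{w,v}(s,\xi).$$

$(ii)$ $\Sigma(s,\xi;\cdot,\cdot)$ is continuous, for weak convergence of measures, at every $(m,m')$ such that $\a(s+\cdot)$ is continuous $m$-a.e.\ and $\Gamma$ is continuous $m\otimes m'$-a.e.

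$(iii)$ Let the $t_i$ be distinct and the $\omega_j$ be distinct. Suppose that $\Sigma(s,\xi;\sum_i\delta_{t_i},N\sum_j\delta_{\omega_j})\ge0$ for all $N>0$ and all $\xi\ge0$. Then $D(s)D(s')\ge0$ for all $s'\ge0$.
\end{lemma}

\begin{proof}
$(i)$ After absorbing weights and exponentials into the measures, $L$ becomes the Hilbert--Schmidt operator from $L^2(m')$ to $L^2(m)$ with kernel $\Gamma$. Then $\B_{w,v}(s,\xi)=(f|(I+LL^*)^{-1}g)$, where $f=\a(s+\cdot)$ and $g=\int\a(s'+\cdot)\xi(s')ds'$.

For Hilbert--Schmidt kernels $L_1,L_2$, the Fredholm expansion and the Cauchy--Binet formula give
$$\det(I+L_1L_2^*)=\sum_{k\ge0}\frac1{(k!)^2}\int\det(L_1(t_i,\omega_j))_{i,j=1}^k\,\det(L_2(t_i,\omega_j))_{i,j=1}^k .$$
Add one atom of mass $1$ to $m'$, and extend $\Gamma$ there by $g$ to get $L_1$, and by $f$ to get $L_2$. Then $L_1L_2^*$ is a rank one perturbation of $LL^*$, and the left side equals $\det(I+LL^*)(1+\B_{w,v}(s,\xi))$. On the right, the terms which do not use the atom sum to $\det(I+LL^*)$. Those which use it once sum to $\Sigma$, and the others vanish.

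$(ii)$ Each integrand is bounded, and is continuous a.e.\ for the limit measure. By Hadamard's inequality the $n$-th term is at most $C^{n+1}(n+1)^{n+1}/(n!(n+1)!)$ in absolute value, and this bound is summable.

$(iii)$ Here $\Sigma$ is a polynomial in $N$ of degree at most $n$, and the coefficient of $N^n$ is $D(s)D_\xi$. So $D(s)D_\xi\ge0$ for all $\xi\ge0$. It remains to note that $D$ is right continuous and vanishes on $[\bar s,\infty)$.
\end{proof}

For boundary data it is convenient to reverse time. Given finite sets $\A\subset\R$ of \emph{knots} and $\Z\subset\R$ of \emph{nodes}, let
$$E(\A,\Z)=\Big\{q=\sum_{a\in\A}r_a\,\a(\cdot-a)\ :\ q=0\text{ on }\Z\Big\}.$$
The translates of $\a$ are linearly independent on $\R$, because their supports begin at different points. When $|\A|=|\Z|$ we write $\Delta(\A,\Z)=\det(\a(z_j-a_i))$, with both sets in increasing order.

\begin{defi}
The profile satisfies the {\rm sign condition (S)} if, whenever $E(\A,\Z)$ has dimension one, its elements do not change sign on $(\max(\A\cup\Z),\infty)$.
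\end{defi}

By Cramer's rule, (S) says that whenever $|\A|=|\Z|+1$, the function $s\mapsto\Delta(\A,\Z\cup\{s\})$ does not change sign to the right of $\A\cup\Z$. It is enough to check this for \emph{generic} sets, those in which no difference $z-a$ equals $0$ or $\bar s$. Indeed $\a$ is right continuous, and the nodes can be moved slightly to the right.

\begin{lemma}\label{equiv}
Condition {\rm(S)} is equivalent to each of the following.

$(a)$ The co-state is order preserving for all boundary data.

$(b)$ For all boundary data of the form $R=-\frac12w(\tau)Q^2$, $c_0=u_0^2/(2v(\tau))$, with $w,v$ positive, bounded and continuous, the optimal initial investment $u_0^*(0)$ is nonincreasing in $x$.
\end{lemma}

\begin{proof}
Assume (S). If all $s_j=0$, then (\ref{D}) is either zero or, up to a fixed sign, equal to $\Delta(\{-t_i\},\{-\sigma_j\}\cup\{s\})$. So it does not change sign on $[0,\infty)$. By Lemma \ref{exp}$(i)$ and truncation of the weights, $\B_{w,v}(s,\xi)\ge0$ whenever $\xi\ge0$ and $v$ vanishes at positive ages. Lemma \ref{two}$(i)$ gives $(a)$.

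In $(b)$ the optimal control is the continuous function $u_0^*=-v\,\pi(\cdot,0)$. Hence $(a)$ implies $(b)$.

Assume $(b)$. Then $\B_{w,v}(0,\xi)\ge0$ for all $\xi\ge0$ and all $w,v$ as in $(b)$. By approximation this also holds for nonnegative continuous $w,v$ with compact supports. Let $\A,\Z$ be generic with $|\A|=|\Z|+1$, and let $s>\max(\A\cup\Z)$, $s\notin\A+\bar s$. Put $t_i=s-a_i$ and $\omega_j=(s-z_j,0)$. Approximating Dirac masses and using Lemma \ref{exp}, we get $D(0)D(s')\ge0$ for all $s'\ge0$. This means that
$$\Delta(\A,\Z\cup\{s\})\,\Delta(\A,\Z\cup\{s+s'\})\ge0 .$$
The excluded values of $s$ are covered by right continuity, so (S) holds.
\end{proof}

We shall often use the function
$$q_{z,h}(s)=\a(z+h)\a(s)-\a(z)\a(s+h),\qquad h>0,$$
which spans $E(\{-h,0\},\{z\})$ when $\a(z)>0$. We also write $\gamma_h=\a(\cdot+h)/\a$ on the set where $\a>0$.

\begin{lemma}\label{int}
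Suppose that, for each $z>0$ with $\a(z)>0$ and all small $h$, the function $q_{z,h}$ does not change sign on $(z,\infty)$. Then $\{s>0:\a(s)>0\}$ is an interval $(\us,\bar s)$.
\end{lemma}

\begin{proof}
Otherwise $\a$ has a zero between two points $0<z<z'$ at which it is positive. Let $b$ and $b'$ be its first and last zero in $(z,z')$. For small $h$ we have $q_{z,h}(b-h)>0>q_{z,h}(b')$, a contradiction.
\end{proof}

\section{The case of boundary and distributed control}

\begin{theo}\label{full}
Let Assumptions \ref{ass} hold. The following are equivalent.

$(a)$ The co-state is order preserving for all data.

$(b)$ The co-state is order preserving for all autonomous data with $\rho$ and $\phi$ bounded.

$(c)$ $\a$ satisfies {\rm(E)}.
\end{theo}

\begin{proof}
Clearly $(a)$ implies $(b)$.

\medskip
\emph{Claim 1: $(c)$ implies $(a)$.}

By Lemmas \ref{two}$(i)$ and \ref{exp}$(i)$ and truncation, it is enough to show that (\ref{D}) never changes sign on $[0,\infty)$. Order the $t_i$ increasingly. For $0\le l\le n+1$, let $e_l\in\R^{n+1}$ consist of $l$ ones followed by zeros. After removing positive factors from rows and columns, the first column of (\ref{D}) is some $e_l$, and each other column has the form $e_{l'}-e_{l''}$.

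Regard these $n$ columns as the edges of a graph on $\{0,\dots,n+1\}$. If they are dependent, then $D=0$. Otherwise the graph is a forest with two components. The determinant with first column $e_l$ depends only on the component of $l$, and vanishes for $l=0$. So it takes at most one nonzero value.

\medskip
Assume now $(b)$. We construct autonomous data for which investment reacts to prices only near one age and, along a suitable optimal pair, only near time $0$.

\medskip
\emph{Claim 2: there are $x\in H$ and $0<T<T_1$ such that $F=Ox$ is smooth, $F'<0$ on $[0,T_1]$, and $\sup_{t\ge T_1}F(t)<F(T)$.}

If $x\in C_c^\infty(0,\bar s)$, then $Ox$ is smooth, has bounded derivative and tends to $0$. Choose such an $x$ with $(Ox)(0)>0$. By Sard's theorem $Ox$ has a regular value in $(0,(Ox)(0))$. Replace $x$ by the uncontrolled state at the last time this value is attained. Then $F(0)>0$, $F'(0)<0$, and $F(t)<F(0)$ for $t>0$. Now choose first $T_1$ and then $T$ small.

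\medskip
\emph{Claim 3: let $0\le w\in C_c(0,T)$ and $a\in(0,\bar s)$ be such that $w\,\a(a+\cdot)\not\equiv0$, and let $m=e^{-(\lambda+2\mu)t}w\,dt$. Then $\Sigma(s,\xi;m,N\delta_{(0,a)})\ge0$ for all $s$, all $\xi\ge0$ and all $N>0$.}

Put $r(t)=\int_t^\infty w|F'|$ and $\pi=K^*r$. The function $g=-\partial_\tau\pi=K^*(w|F'|)$ is continuous and nonnegative, and $g(0,a)>0$. Take $0\le\zeta\in C_c^\infty(0,\bar s)$ with support in $\{g(0,\cdot)>0\}$. Take a nonincreasing $C^1$ function $\chi$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$. The control $u^\e(\tau,s)=-\chi(\tau/\e)\zeta(s)$ yields the output
$$Q^\e(t)=F(t)-\int_0^t\chi(\sigma/\e)\,(O\zeta)(t-\sigma)d\sigma .$$
As $\e\to0$, both $Q^\e-F$ and $(Q^\e)'-F'+\chi(\cdot/\e)(O\zeta)(0)$ tend to $0$ uniformly. Moreover $(O\zeta)(0)\ge0$. So for small $\e$ we have $(Q^\e)'<0$ on $[0,T_1]$ and $Q^\e(t)<Q^\e(T)$ for all $t>T$. We also have $g>0$ on $[0,\e]\times\operatorname{supp}\zeta$.

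We may therefore define autonomous data by
\begin{equation}\label{rev}
\rho(Q^\e(t))=r(t),\qquad \phi(s,-\pi(\tau,s))=u^\e(\tau,s),
\end{equation}
for $t\le T$, $\tau\le\e$ and $s\in\operatorname{supp}\zeta$. We extend them by constants in the last variable, and put $\phi=0$ at the other ages. These data are bounded. In the last variable they are nondecreasing, $C^1$ and uniformly Lipschitz.

Since $Q^\e(t)<Q^\e(T)$ for $t>T$, and $-\pi$ is nondecreasing in $\tau$, the identities (\ref{rev}) hold for all $t,\tau,s$. By Theorem \ref{mp}, $u^\e$ is optimal at $x$. Lemma \ref{two}$(ii)$ then applies with the weights
$$w^\e=\frac{wF'}{(Q^\e)'},\qquad v^\e(\tau,s)=\frac{|\chi'(\tau/\e)|\,\zeta(s)}{\e\,g(\tau,s)},$$
which are understood to vanish where their numerators do. The associated measures converge weakly to $m$ and to $\delta_0\otimes(\zeta/g(0,\cdot))ds$. Next let $\zeta/g(0,\cdot)$ tend to $N\delta_a$. As $m$ has no atoms, Lemma \ref{exp}$(ii)$ applies to both limits, and the claim follows.

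\medskip
\emph{Claim 4: $\a$ satisfies {\rm(E)}.}

Let $z>0$ with $\a(z)>0$, and let $0<h<\min(T,\bar s-z)$. For small $t_0>0$ put $a=z-t_0$ and $t_1=t_0+h$. In Claim 3 let $m$ tend to $\delta_{t_0}+\delta_{t_1}$, keeping $w(t_0)>0$. For these dates and $\omega_1=(0,a)$ we have $D(s)=q_{z,h}(s+t_0)$.

Lemma \ref{exp}$(ii)$ and $(iii)$ apply to all $s$ with at most two exceptions, which are covered by right continuity. Letting $t_0\to0$, we find that $q_{z,h}$ does not change sign on the whole of $(0,\infty)$.

By Lemma \ref{int}, $\gamma_h$ is continuous on $(\us,\bar s-h)$, and we have just shown that each of its values there is its maximum or its minimum. So it is constant, for each small $h$. Hence $\log\a$ is affine on $(\us,\bar s)$. The continuity of $\a$ on $[0,\bar s)$ forces $\us=0$.
\end{proof}

\begin{rem}
The data (\ref{rev}) have a revenue of linear growth, and costs which are infinite outside a bounded set. When $\a$ has the regularity required in \cite{Fa}, they fall under case 8.b of the assumptions of that paper.\hfill\qed
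\end{rem}

\section{The case of boundary control}

\begin{theo}\label{bdry}{\rm\textbf{(Classification).}}
Let Assumptions \ref{ass} hold. The co-state is order preserving for all boundary data, autonomous or not, if and only if $\a$ satisfies {\rm(E)}, {\rm(P)} or {\rm(H)}. For every other profile there are linear-quadratic boundary data, with time-dependent coefficients, and states $x\le x'$ such that $u_0^*(0)$ is strictly larger at $x'$ than at $x$.
\end{theo}

By Lemma \ref{equiv}, we must show that (S) holds exactly in the three classes. For (E) it follows from Theorem \ref{full}, and for (P) from the definition. We treat (H) first, and then turn to necessity.

\subsection{Sufficiency}

\begin{lemma}\label{Hsuff}
{\rm(H)} implies {\rm(S)}.
\end{lemma}

\begin{proof}
Suppose first that $d<\infty$, and let $G$ be the span of the functions $\a(b+\cdot)$ on $[0,\infty)$. If $d\ge2$, then by (H) some hyperplane of $G$ contains no nonzero function with infinitely many zeros. Since this hyperplane meets every plane of $G$, the characteristic roots are real. For $d=1$ this is obvious.

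Write $\a(a+z)=\sum B_{ij}f_i(a)f_j(z)$, where $(f_i)$ is a basis of $G$ and $B$ is invertible. It follows that the minors $\det(\a(a_i+z_j))$ of order $d$ never vanish, and have one sign $\epsilon$. In particular any $d$ distinct translates form a basis of $G$.

Now let $d\le\infty$, and consider disjoint sets $\A,\Z$ of $n$ points each. The \emph{height} at a point is the number of knots minus the number of nodes to its left. If it is negative somewhere, then $\Delta(\A,\Z)=0$, because $\a$ vanishes on $(-\infty,0)$. Let $\iota$ be the number of pairs $(a,z)$ with $z<a$, and put
$$W=(-1)^{n(n-1)/2+\iota}\Delta(\A,\Z),$$
with $W=1$ for $n=0$. If $\iota=0$, then $W$ is one of the minors $\det(\a(a_i+z_j))$.

Let $a<z<a'<z'$ be two knots and two nodes, and let subscripts denote deleted points. Then (\ref{jac}) becomes
\begin{equation}\label{pl}
W\,W_{aza'z'}=W_{az}W_{a'z'}+W_{az'}W_{a'z}.
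\end{equation}
To check the signs, note that $\binom n2+\binom{n-2}2-2\binom{n-1}2=1$. The pair $z<a'$ is counted once on the left, once in the last product, and not at all in $W_{az}W_{a'z'}$. Every other pair is counted equally often in the three products.

\medskip
\emph{Claim 1: if the height stays in $[0,d)$, then $W>0$.}

We use induction on $n$. The case $\iota=0$ is (H). Otherwise let $z$ be the first node which is immediately followed by a knot $a'$. Let $a$ be the last knot before $z$, and $z'$ the first node after $a'$. None of the deletions in (\ref{pl}) increases the maximal height, and only that of $a,z'$ can make the height negative. So $W_{az'}\ge0$, and the other four smaller determinants are positive. Hence $W>0$.

\medskip
\emph{Claim 2: if $d<\infty$, the first $d$ points are knots, and after the first node the height stays in $[0,d)$, then $\epsilon W>0$.}

If $\iota=0$, then $n=d$ and this is the definition of $\epsilon$. Otherwise choose the four points as before. The determinants $W_{a'z'}$ and $W_{a'z}$ are of the present type, so they have sign $\epsilon$ by induction. Deleting $a$ brings the maximal height below $d$. By Claim 1, $W_{aza'z'}>0$, $W_{az}>0$ and $W_{az'}\ge0$. Now (\ref{pl}) gives the claim.

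\medskip
We finally show that the sign of $\Delta(\A,\Z)$ does not change when the last node moves while staying to the right of all the other points. We may assume that the height is nonnegative. If it stays below $d$, Claim 1 applies.

Otherwise take a point $b$ in the last interval where the height equals $d$. To the left of $b$ there are $N$ knots and $N-d$ nodes, for some $N$. On $(b,\infty)$, the translates belonging to the first $N-d$ knots are linear combinations of those belonging to the next $d$. Subtracting these combinations makes the matrix block triangular. One diagonal block does not involve the last node, and the other is covered by Claim 2.
\end{proof}

\subsection{Necessity: the classes (E) and (P)}
From now on we assume (S). By Lemma \ref{int}, $\a>0$ on $(\us,\bar s)$ and $\a=0$ on $(-\infty,\us)$.

\begin{lemma}\label{jump}
If $\bar s<\infty$ and $\a(\bar s-)>0$, then {\rm(E)} holds.
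\end{lemma}

\begin{proof}
For $\us<z<\bar s-h$ the function $q_{z,h}$ is positive on $(\bar s-h,\bar s)$. By (S) it is nonnegative on $(z,\infty)$. So $\gamma_h$ is nonincreasing, and $\log\a$ is concave on $(\us,\bar s)$.

If $\log\a$ is not affine, it has different derivatives at two points $z_1<z_2$. Then
$$k_h=\frac{\gamma_h(z_1)-\gamma_h(z_2)}{\gamma_{2h}(z_1)-\gamma_{2h}(z_2)}\longrightarrow\frac12\qquad\text{as }h\to0 .$$
For small $h$ the space $E(\{-2h,-h,0\},\{z_1,z_2\})$ is spanned by a function $q$ with
$$q/\a=\gamma_h-\gamma_h(z_1)-k_h\big(\gamma_{2h}-\gamma_{2h}(z_1)\big)\quad\text{on }(\us,\bar s).$$
The right side tends to $\frac12$ at the point $\bar s-\frac32h$, and to $-\frac12$ at the point $\bar s-\frac12h$. This contradicts (S). So $\log\a$ is affine, and $\us=0$ by continuity.
\end{proof}

In all remaining cases $\a$ is continuous on $[0,\infty)$.

\begin{lemma}\label{PF}
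If $\a$ is continuous on $[0,\infty)$ and $\a(0)=0$, then {\rm(P)} holds.
\end{lemma}

\begin{proof}
Here $\a$ is continuous on $\R$. Suppose that the minors in (P) of order at most $n$ are nonnegative, as is true for $n=1$. By Theorem \ref{JK},
\begin{equation}\label{few}
\text{no combination of $l\le n$ translates has $l$ sign changes.}
\end{equation}
Suppose that $\Delta=\Delta(\{a_0,\dots,a_n\},\{s_1,\dots,s_{n+1}\})<0$. Let $q=\sum r_i\a(\cdot-a_i)$ satisfy $q(s_j)=(-1)^j$. By Cramer's rule, $-r_0\Delta$ is a sum of minors of order $n$ which are not all zero. So $r_0>0$. Since $q=r_0\a(\cdot-a_0)$ up to the point $a_1+\us$, there is $s_0<s_1$ with $q(s_0)>0$.

Thus $q$ alternates in sign at $s_0,\dots,s_{n+1}$. We have $s_n>a_n$, for otherwise the last translate vanishes at $s_0,\dots,s_n$, against (\ref{few}). Choose zeros $z_j\in(s_{j-1},s_j)$ of $q$, for $1\le j\le n$, and put $\beta(s)=(\a(s-a_i))_{i=0}^n$. It suffices to show that the vectors $\beta(z_j)$ are independent. Indeed $q$ then spans $E(\{a_i\},\{z_j\})$ and changes sign between $s_n$ and $s_{n+1}$, which contradicts (S).

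Suppose that $\beta(z_j)=0$. Then each translate is supported on one side of $z_j$, and both sides occur. By (\ref{few}) there are at least $j$ translates on the left and at least $n+2-j$ on the right. This is impossible, since there are $n+1$ in all.

So a minimal dependent subset consists of points $\zeta_1<\dots<\zeta_k$ with $2\le k\le n$. Put $\Omega=\beta(\zeta_3)\wedge\dots\wedge\beta(\zeta_k)$, with $\Omega=1$ if $k=2$. The nonzero products $\beta(\zeta_1)\wedge\Omega$ and $\beta(\zeta_2)\wedge\Omega$ are proportional and have nonnegative coordinates. Hence the first is $\theta$ times the second, with $\theta>0$. For $s\in(\zeta_1,\zeta_2)$ it follows that
$$\beta(\zeta_1)\wedge\beta(s)\wedge\Omega=-\theta\,\beta(s)\wedge\beta(\zeta_2)\wedge\Omega .$$
Both exterior products have nonnegative coordinates, so both vanish. Therefore $\beta(s)$ lies in the span of $\beta(\zeta_2),\dots,\beta(\zeta_k)$, and $q(s)=0$. But $(\zeta_1,\zeta_2)$ contains one of the points $s_j$, a contradiction.
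\end{proof}

\subsection{Necessity: the class (H)}
In this subsection (S) holds, $\a$ is continuous on $[0,\infty)$, and $\a(0)>0$. Thus $\a>0$ on $[0,\bar s)$.

\begin{lemma}\label{zeros}
We have $\bar s=\infty$. Moreover, let $E=E(\A,\Z)$ have dimension $n\ge1$, and let $T=\max(\A\cup\Z)$.

$(i)$ If $T<s<s'$ and all elements of $E$ vanish at $s'$, then they all vanish at $s$.

$(ii)$ No $q\in E$ satisfies $q(s_j)\neq0=q(z_j)$ at points $T<s_1<z_1<\dots<s_n<z_n$. In particular no $q\in E$ has $n$ sign changes on $[T,\infty)$.
\end{lemma}

\begin{proof}
\emph{Claim: let $q$ span $E(\A,\Z)$, and let $z_*=\max\Z\ge\max\A$. If $z_*<s<s'<z_*+\bar s$ and $q(s)\neq0$, then $q(s')\ne0$.}

Suppose that $q(s)>0=q(s')$. For $a\in(z_*,s)$, the function $f=q/\a(\cdot-a)$ is continuous on $[a,s']$. Since $q(z_*)=0$, we have $f(a)<f(s)/2$ when $a$ is close to $z_*$. So $f(z)=f(s)/2$ for some $z\in(a,s)$. The function $q-f(z)\a(\cdot-a)$ spans $E(\A\cup\{a\},\Z\cup\{z\})$. It is positive at $s$ and negative at $s'$, against (S). The claim is proved.

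If $\bar s<\infty$ and $0<z<\bar s-h$, then $q_{z,h}(\bar s-h/2)>0=q_{z,h}(\bar s)$, against the claim. So $\bar s=\infty$.

For $(i)$, suppose that some $q\in E$ has $q(s)\ne0$, and choose it so that it uses a minimal set of knots $\A'$. Then $q$ spans $E(\A',\Z)$. Otherwise that space contains a nonzero element vanishing at $s$, and subtracting a multiple of it removes a knot.

If $\A'$ is a single point, then $q(s')\neq0$ because $\a>0$. If not, some node is at least $\max\A'$, since otherwise the last translate alone would belong to $E(\A',\Z)$. The claim then gives $q(s')\ne0$.

For $(ii)$, add the nodes $z_1,\dots,z_n$ one after the other. By $(i)$ each of them lowers the dimension, so $q=0$, a contradiction.
\end{proof}

We write $\a_b$ for the function $\a(b+\cdot)$ on $[0,\infty)$.

\begin{lemma}\label{rank}
If $\a_0=\sum_{i=1}^kr_i\a_{b_i}$ with $0<b_1<\dots<b_k$, then $d\le k$.
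\end{lemma}

\begin{proof}
Put $b_0=0$. For some $1\le j\le k$, the function $\a_{b_j}$ lies in the span $G_0$ of $\a_{b_0},\dots,\a_{b_{j-1}}$. Then $\a_b\in G_0$ for every $b\in(b_{j-1},b_j)$. Otherwise some finite combination of evaluations, at points $t_l\ge0$, annihilates $G_0$ but not $\a_b$. This contradicts Lemma \ref{zeros}$(i)$ for $E(\{-t_l\},\{b_0,\dots,b_{j-1}\})$, all of whose elements vanish at $b_j$.

Choose a nonempty open interval $I\subset(b_{j-1},b_j)$ for which the span $G$ of $\{\a_b:b\in I\}$ has the least dimension. The left half of $I$ already spans $G$. So $G$ is invariant under small left shifts, and hence under all of them. Therefore $\a$ agrees on a half-line with an exponential polynomial $f$ of rank at most $k$.

By analyticity, $f=\sum r_if(b_i+\cdot)$ on $\R$. Since $\a$ satisfies the same relation on $[0,\infty)$, steps of length $b_1$ to the left show that $\a=f$ on $[0,\infty)$.
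\end{proof}

For $h>0$ let $M_n(s)=(\a(s+(i+l)h))_{i,l=0}^{n-1}$. Given also $s_0\ge0$, write $\Lambda_n^j=\det M_n(s_0+jh)$ and $\Lambda_0^j=1$. By (\ref{jac}),
\begin{equation}\label{DJ}
\Lambda_{n+1}^j\Lambda_{n-1}^{j+2}=\Lambda_n^j\Lambda_n^{j+2}-(\Lambda_n^{j+1})^2 .
\end{equation}
The next lemma is a form of a classical argument of Kronecker.

\begin{lemma}\label{kron}
Suppose that $\Lambda_l^j\ge0$ for all $l\le n+1$ and $j\ge0$. Then either $\Lambda_l^j>0$ for all $l\le n$ and $j\ge0$, or all the matrices $M_N(s_0)$, $N\ge1$, are positive semidefinite.
\end{lemma}

\begin{proof}
If the first alternative fails, let $l\le n$ be the least order of a vanishing determinant. Then $l\ge2$. By (\ref{DJ}), $(\Lambda_l^{j+1})^2\le\Lambda_l^j\Lambda_l^{j+2}$. So $\Lambda_l^j=0$ exactly for $j\ge j_0$, where $j_0$ is $0$ or $1$.

For $j\ge j_0$ the kernel of $M_l(s_0+jh)$ is a line, spanned by a vector with nonzero last entry. It is determined by the first $l-1$ rows, and also by the last $l-1$ rows, which are the first rows of the next matrix. So it does not depend on $j$.

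Hence the sequence $\a(s_0+jh)$, $j\ge j_0$, obeys a linear recurrence of order $l-1$, and each $M_N(s_0)$ has rank at most $l-1+j_0$. The leading principal minors up to that order are positive, so $M_N(s_0)$ is positive semidefinite.
\end{proof}

We come to the main step. A negative minor of order $k$ forces a certain determinant to reverse its sign as one knot moves, and (S) allows this only if the rank is at most $k$.

\begin{lemma}\label{main}
$\det M_n(s)\ge0$ for all $n<d$, $s\ge0$ and $h>0$.
\end{lemma}

\begin{proof}
Let $k\ge2$ be the least order of a negative determinant, say $\det M_k(s_0)<0$ with step $h$. We must show that $d\le k$. Put
$$\beta(s)=(\a(s+ih))_{i=0}^{k-1},\qquad M=M_k .$$
By Lemma \ref{zeros}$(ii)$ and Theorem \ref{JK},
\begin{equation}\label{neg}
\det(\beta(s_1),\dots,\beta(s_k))\le0\qquad\text{for }0\le s_1<\dots<s_k .
\end{equation}
In particular $\Lambda_k^j\le0$ for all $j$. By Lemma \ref{kron}, $\Lambda_n^j>0$ for $n\le k-2$. By (\ref{DJ}), $\Lambda_k^j<0$ implies $\Lambda_{k-1}^{j+1}>0$.

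\medskip
\emph{Claim 1: there are $z\ge0$ and $s>2z$ such that the vectors $\beta(t)$, $t\ge z$, span $\R^k$ and}
\begin{equation}\label{pos}
\beta(z)^{T}\adj M(s)\,\beta(z)>0 .
\end{equation}

Suppose first that $\Lambda_k^j<0$ for all $j$. For $j\ge1$ and $0\le n\le k-1$ put
$$\theta_n^j=\Lambda_n^{j+1}/\Lambda_n^j,\qquad \eta_n^j=\Lambda_{n+1}^j/\Lambda_n^j .$$
For $n\le k-2$, the ratio $\theta_n^j$ is nondecreasing in $j$ by (\ref{DJ}). It is at most $1$ because $\a$ is bounded, so it has a positive limit. The ratio $\theta_{k-1}^j$ is positive and decreasing, so it also converges. Using (\ref{DJ}) again, for $1\le n\le k-1$ we get
\begin{equation}\label{piv}
\frac{\eta_n^j}{\eta_{n-1}^j}=\frac{\theta_n^j(\theta_n^{j+1}-\theta_n^j)}{\theta_{n-1}^j\theta_{n-1}^{j+1}}\longrightarrow0\qquad\text{as }j\to\infty .
\end{equation}

Let $P_n^j(X)$, $n\le k-1$, be the monic orthogonal polynomials of the functional $X^i\mapsto\a(s_0+(j+i)h)$. This functional takes the value $\eta_n^j$ on $X^nP_n^j$. Testing against $1,\dots,X^{n-1}$ shows that
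$$P_n^j=XP_{n-1}^{j+1}-(\theta_n^j/\theta_{n-1}^j)P_{n-1}^j .$$
So each $P_n^j$ converges as $j\to\infty$. Identify polynomials with their coefficient vectors in $\R^k$. Then $M(s_0+jh)^{-1}=\sum_nP_n^j(P_n^j)^T/\eta_n^j$, and (\ref{piv}) gives
$$\frac{\adj M(s_0+jh)}{\Lambda_{k-1}^j}=\sum_{n=0}^{k-1}\frac{\eta_{k-1}^j}{\eta_n^j}P_n^j(P_n^j)^T\longrightarrow PP^T,$$
where $P=\lim_jP_{k-1}^j\ne0$. Choose $z\ge0$ with $P\cdot\beta(z)\ne0$, and then $s=s_0+jh$ with $j$ large. The spanning property holds because all the matrices $M(s_0+jh)$ are invertible.

Suppose instead that there is a first $j\ge1$ with $\Lambda_k^j=0$, and put $s=s_0+jh$. Then $\Lambda_{k-1}^j>0$, and $\adj M(s)=\Lambda_{k-1}^jPP^T$, where $P$ is the null vector of $M(s)$ with last entry $1$. The function $q=P\cdot\beta$ vanishes at $s,s+h,\dots,s+(k-1)h$. Since $M(s_0)$ is invertible, $q(t)\neq0$ for some $t\in[s_0,s)$. It is enough to show that $q(0)\ne0$, for then the claim holds with $z=0$.

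Assume that $q(0)=0$, so that $t>0$. As $\Lambda_{k-1}^j\ne0$, there is a combination $\tilde q$ of the first $k-1$ entries of $\beta$ with
$$(-1)^i\,\tilde q(s+ih)\,q(t)<0,\qquad 0\le i\le k-2 .$$
These conditions are open, so we may take $\tilde q(0)\neq0$. By Lemma \ref{zeros}$(ii)$, $\tilde q(0)$ has the sign of $\tilde q(s)$. For small $\e>0$, the function $q+\e\tilde q$ then alternates in sign at the $k+1$ points $0,t,s,\dots,s+(k-2)h$. This contradicts Lemma \ref{zeros}$(ii)$.

\medskip
\emph{Claim 2: $d\le k$.}

Take $z$ and $s$ from Claim 1. For $a\ge z$ and $0\le s_1<\dots<s_k$, set
$$\Theta_a(s_1,\dots,s_k)=-\det\begin{pmatrix}0&\beta(z)^T\\ \a(s_1)&\beta(a+s_1)^T\\ \vdots&\vdots\\ \a(s_k)&\beta(a+s_k)^T\end{pmatrix}.$$
For $a>z$, the space $E(\{-(k-1)h,\dots,-h,0,a\},\{z\})$ has dimension $k$. Up to a constant factor, $\Theta_a$ is the determinant of a basis of it at the points $a+s_j$. By Lemma \ref{zeros}$(ii)$ and Theorem \ref{JK}, for fixed $a$ the function $\Theta_a$ does not take both signs. By continuity the same holds for $a=z$.

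Subtracting the first row from the second gives
$$\Theta_z(0,s_2,\dots,s_k)=\a(0)\det\big(\beta(z),\beta(z+s_2),\dots,\beta(z+s_k)\big).$$
By (\ref{neg}) and the spanning property, this is negative for suitable $s_2,\dots,s_k$. On the other hand, for $a_1=s-z>z$ and $s_j=z+(j-1)h$, the value of $\Theta_{a_1}$ is the positive number (\ref{pos}).

The set of $a$ for which $\Theta_a$ takes a negative value, and the set for which it takes a positive value, are disjoint and open in $[z,a_1]$. Both are nonempty, so $\Theta_a\equiv0$ for some $a\in(z,a_1)$. Since $\beta(z)\ne0$, there is then a nonzero $(r_0,r)\in\R\times\R^k$ with
$$r\cdot\beta(z)=0,\qquad r_0\a(t)+r\cdot\beta(a+t)=0\quad\text{for all }t\ge0 .$$
If $r_0=0$, these relations also hold with $a_1$ in place of $a$, and $\Theta_{a_1}\equiv0$, which is false. So $r_0\neq0$, and Lemma \ref{rank} gives $d\le k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bdry}]
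By Lemmas \ref{equiv}, \ref{Hsuff}, \ref{jump} and \ref{PF}, it remains to prove (H) in the situation of this subsection.

Let $d=\infty$. By Lemmas \ref{main} and \ref{kron}, the matrices $M_n(0)$ are positive semidefinite for all $n$ and $h$. By continuity, so is the kernel $\a(s+s')$. Theorem \ref{BW} gives $\a(s)=\int e^{-\kappa s}\varrho(d\kappa)$ for a positive measure $\varrho$, whose support is infinite because $d=\infty$. Therefore
\begin{equation}\label{cm}
\det(\a(a_i+z_j))=\int_{\kappa_1<\dots<\kappa_n}\det(e^{-\kappa_la_i})\det(e^{-\kappa_lz_j})\,d\varrho^{\otimes n}>0 .
\end{equation}

Let $d<\infty$. Then $\a$ is an exponential polynomial on $[0,\infty)$. Its characteristic roots are real, since Lemma \ref{zeros}$(ii)$ excludes infinitely many sign changes. As in the proof of Lemma \ref{Hsuff}, any $d$ distinct translates are then independent on $[0,\infty)$.

Suppose that a minor in (H) vanishes. Then a combination of $n$ translates, analytic and not identically zero on $(0,\infty)$, has $n$ zeros there. This contradicts Lemma \ref{zeros}$(ii)$. So the minors of each order $n<d$ have a constant strict sign, which is positive by Lemma \ref{main}.
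\end{proof}

\begin{rem}
By Schoenberg's theorem \cite{Sch}, the Laplace transform of a P\'olya frequency function is the reciprocal of an entire function of the Laguerre--P\'olya class, and no such function has bounded support. So for a finite lifetime only (E) remains in Theorem \ref{bdry}. For an infinite lifetime we have the following examples.
\begin{itemize}
\item The learning curve $s^be^{-s}$, $b>0$, satisfies (S) if and only if $b$ is an integer.
\item Every completely monotone profile, such as $(1+s)^{-1}$, satisfies (H), by the formula in (\ref{cm}).
\item The profile $e^{-s}-\frac12e^{-2s}$ is positive and has rank $2$. The profile $e^{-s}+e^{-2s}-\frac1{10}e^{-3s}$ is strictly log-convex and has rank $3$. Both satisfy (H), although neither is completely monotone or a P\'olya frequency function.
\item The profiles $e^{-s^2}$ and $(1+s)^2e^{-s}$ belong to none of the three classes.\hfill\qed
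\end{itemize}
\end{rem}

\begin{rem}
The sufficiency part of Theorem \ref{bdry} covers autonomous data. Its necessity part, unlike that of Theorem \ref{full}, uses coefficients which depend on time. We do not know whether autonomous boundary data alone single out the same three classes.\hfill\qed
\end{rem}

\end{document}
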